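# Phase slips without loss of semistability in the Kuramoto model: a sharp degree threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When phase and frequency differences are taken as states, the phase-locked solutions of a Kuramoto network, for all natural frequencies together, form one torus of equilibria. We ask whether a closed path of semistable equilibria can wind around this torus. Along such a path, a slow periodic change of the natural frequencies makes some oscillators overtake others by full turns while the network stays stably locked. For equal coupling gains, we prove that the smallest maximum degree at which this can happen is five. With $N$ oscillators and degrees at most four, every phase difference across an edge of a stable state is at most $\pi-1/(3\sqrt N)$, and the order $N^{-1/2}$ is optimal. Winding numbers therefore cannot change without a loss of stability. In contrast, on an explicit 5-regular graph, and with high probability on a random regular graph of fixed degree at least five, closed paths of semistable equilibria realize every pattern of full turns. We also construct 5-regular networks with equal gains in which arbitrarily many twisted states of identical oscillators are reached from the in-phase state through semistable equilibria.

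## I. Introduction

A network of oscillators can have several stable phase-locked states, which are commonly distinguished by the winding numbers of the phases around cycles. To change a winding number, two adjacent oscillators must pass through antiphase. In the familiar examples this *phase slip* occurs during a transient, after a locked state has lost its stability. This paper examines whether the loss of stability is necessary.

The set of stable configurations was studied for lossless power networks in [2] and [3], where it was found that it can be disconnected. In [4], the authors describe it for all-to-all coupling. In [5], the authors ask how large a phase difference an edge can carry in a stable state when the gains are equal, and treat the ring. The stable states of the ring are analyzed further in [6], and [7] gives planar examples with differences beyond $\pi/2$. For general graphs, the authors of [8] partition the torus by winding numbers and show that each part contains at most one locked state with all edge differences below $\pi/2$. Stability with larger differences is expressed through effective resistances in [9], [10]. In [11], the authors identify three mechanisms that create circulating flows in power grids: loss of stability, tripping a line and reclosing a line. They also ask which topologies prevent such flows.

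Our question comes from Krishnan, Mahindrakar and Hiremath [1]. They differentiate the Kuramoto equations, so that the natural frequencies become initial data and every configuration of phases becomes an equilibrium. They then establish semistability, relative to an invariant set, of the equilibria whose phase differences lie in $(-\pi/2,\pi/2)$. For two oscillators this interval is a whole connected component of the stable equilibria. We ask how far the corresponding component extends in a network. Can it wind around the torus of equilibria, and can it reach the twisted states? To our knowledge these questions have not been studied. A component that winds around the torus supports a quantized pump in the sense of Thouless [12], driven here by the natural frequencies alone.

We first characterize the semistable equilibria of every connected network with symmetric positive gains. For equal gains, we then prove that both answers are negative on every graph of maximum degree at most four, and that each is positive on suitable 5-regular graphs. On a random $d$-regular graph with fixed $d\ge3$ and equal gains, with high probability, the component winds around the torus in no direction if $d\le4$ and in every direction if $d\ge5$. Along the way we answer the question of [5] for the class of graphs of maximum degree at most four: the supremum of the stable edge differences on $N$ vertices is $\pi-\Theta(N^{-1/2})$. The construction of twisted states adds a fourth mechanism to those of [11].

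Section II introduces the model, and Section III determines its semistable equilibria. Section IV treats degrees at most four, and Section V treats degrees five and higher. Section VI gives examples that show the limits of the results of Section IV. Section VII concludes.

### A. Notations and preliminaries

Throughout, $G$ is a finite, simple, connected graph with $N\ge2$ vertices, edge set $E$ and gains $K_e>0$. Equal gains are normalized to one. We orient the edges and define the incidence matrix $B$ by $(B^\top y)_e=y_{\mathrm{head}(e)}-y_{\mathrm{tail}(e)}$. The vector of ones is $\mathbf 1$, and $\mathbf 1_A$ is the indicator of a set $A$ of vertices or edges. For $w\in\mathbb R^E$ and an oriented cycle $C$ with $|C|$ edges, $w(C)$ is the signed sum of $w$ along $C$.

We use standard facts on electrical networks [13, Ch. 2]. For conductances $a_{ij}>0$, the effective resistance between $u$ and $v$ is the least $R$ such that
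$$(y_u-y_v)^2\le R\sum_{ij}a_{ij}(y_i-y_j)^2\quad\text{for all }y. \tag{1}$$
It is also the minimum of $\sum f_{ij}^2/a_{ij}$ over unit flows $f$ from $u$ to $v$. The minimizer is the unit current, which never enters $u$ and never leaves $v$.

Put $D(y)=\sum_eK_e(B^\top y)_e^2$ and $\rho_e=K_eR_e$, where $R_e$ is the effective resistance between the ends of $e$ for the conductances $K$. Foster's theorem [14] states that
$$\sum_{e\in E}\rho_e=N-1. \tag{2}$$

### B. Background on semistability

We use the following notion from [15], in the form adopted in [1].

**Definition I.1.** An equilibrium is *semistable* if it has a neighbourhood from every point of which the solution converges to a Lyapunov stable equilibrium.

## II. Kuramoto model

With $K=\operatorname{diag}(K_e)$, the model is
$$\dot\theta=\omega-P(\theta),\qquad P(\theta)=BK\sin(B^\top\theta). \tag{3}$$
We work in a rotating frame in which $\omega\perp\mathbf 1$. Configurations up to a common rotation form the torus $\mathbb T=\mathbb R^N/(2\pi\mathbb Z^N+\mathbb R\mathbf 1)$. The Jacobian $L(\theta)$ of $P$ is symmetric, with quadratic form
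$$Q_\theta(y)=\sum_{ij\in E}K_{ij}\cos(\theta_i-\theta_j)(y_i-y_j)^2 .$$
Differentiating (3) gives the system of [1], written here in vertex coordinates:
$$\dot\theta=\nu,\qquad \dot\nu=-L(\theta)\nu,\qquad(\theta,\nu)\in\mathbb T\times\mathbf 1^\perp. \tag{4}$$
Every point $(\theta,0)$ is an equilibrium. It represents a locked state of (3) with $\omega=P(\theta)$.

Let $\mathcal S\subset\mathbb T$ be the set of $\theta$ for which $(\theta,0)$ is semistable. A real vector is said to lie in $\mathcal S$ when its class does. The *principal component* $\mathcal S_0$ is the component of $\mathcal S$ that contains the in-phase state $0$.

Let $x(\theta)\in(-\pi,\pi]^E$ be the reduction of $B^\top\theta$ modulo $2\pi$. We call $|x_e|$ the *length* of $e$, and call $e$ *antipodal* if its length is $\pi$. When no edge is antipodal, the *winding number* of a cycle $C$ is the integer $x(C)/2\pi$.

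**Definition II.1.** The *slip group* of a component of $\mathcal S$ is the image of its fundamental group in $\pi_1(\mathbb T)=\mathbb Z^N/\mathbb Z\mathbf 1$. It is *full* if it equals $\mathbb Z^N/\mathbb Z\mathbf 1$.

Thus $k$ belongs to the slip group when some closed path in the component changes each difference $\theta_i-\theta_j$ by $2\pi(k_i-k_j)$.

## III. Semistability analysis

In general a semistable equilibrium need not attract exponentially in the directions transverse to the set of equilibria. For sinusoidal coupling it must.

**Proposition III.1.** *For arbitrary positive gains, $\theta\in\mathcal S$ if and only if $Q_\theta(y)>0$ for every nonconstant $y$.*

*Proof.* Suppose the condition holds at $\theta^*$. Then $L\succeq\lambda I$ on $\mathbf 1^\perp$ throughout an open ball about $\theta^*$, for some $\lambda>0$. While $\theta(t)$ remains in this ball,
$$\|\nu(t)\|\le e^{-\lambda t}\|\nu(0)\|,\qquad\|\theta(t)-\theta(0)\|\le\|\nu(0)\|/\lambda .$$
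Hence every equilibrium in the ball is Lyapunov stable, and solutions starting near $(\theta^*,0)$ converge to one of them.

Conversely, let $(\theta^*,0)$ be semistable. Each nearby equilibrium is its own limit and is therefore Lyapunov stable. Its linearization has no positive eigenvalue, so $L(\theta)\succeq0$ on a ball about $\theta^*$ in $\mathbb R^N$.

Fix a nonconstant $y$ and put $q(\theta)=Q_\theta(y)$. Each term of $q$ is a multiple of some $\cos(\theta_i-\theta_j)$, so $\sum_i\partial_i^2q=-2q$. Thus $q$ is nonnegative and superharmonic on the ball, and $q(\theta^*)$ is at least its average there. This average is positive, because $q$ is analytic on $\mathbb R^N$ and $q(0)=D(y)>0$. ∎

In particular, $\mathcal S$ is open. A standard estimate for slowly varying systems shows that the network can follow paths in $\mathcal S$.

**Lemma III.1.** *Let $\Theta:[0,\infty)\to\mathbf 1^\perp$ be Lipschitz, with image in $\mathbb T$ contained in a compact subset of $\mathcal S$. For small $\epsilon>0$, the solution of (3) with $\omega(t)=P(\Theta(\epsilon t))$ and $\theta(0)=\Theta(0)$ stays in $\mathcal S$, and $\|\theta(t)-\Theta(\epsilon t)\|=O(\epsilon)$ uniformly in $t\ge0$.*

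*Proof.* Choose $r,\lambda>0$ such that $L\succeq\lambda I$ on $\mathbf 1^\perp$ within distance $r$ of the path. Let $M$ be its Lipschitz constant and put $z=\theta(t)-\Theta(\epsilon t)$. While $\|z\|\le r$, for almost every $t$,
$$\tfrac12\tfrac{d}{dt}\|z\|^2\le-\lambda\|z\|^2+\epsilon M\|z\|.$$
If $\epsilon M/\lambda<r$, it follows that $\|z\|\le\epsilon M/\lambda$ for all time. ∎

Traversing a polygonal closed path of class $k$ repeatedly gives periodic frequencies. After $n$ periods, $\theta_i-\theta_j$ has changed by $2\pi n(k_i-k_j)+O(\epsilon)$, uniformly in $n$.

We also need the resistance criterion of [9]. For a given $\theta$, let $G_+$ be the spanning subgraph formed by the edges with $\cos x_e>0$, with conductances $K_e\cos x_e$.

**Lemma III.2.** *Let $\cos x_e<0$, and let $R_+$ be the effective resistance in $G_+$ between the ends of $e$.*

1. *If $L(\theta)\succeq0$, then the ends of $e$ are connected in $G_+$ and $K_e|\cos x_e|R_+\le1$.*
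2. *If $G_+$ is connected, no other edge has a negative cosine, and $K_e|\cos x_e|R_+<1$, then $\theta\in\mathcal S$.*

*Proof.* Let $D_+$ be the energy form of $G_+$. Then $Q_\theta(y)\le D_+(y)-K_e|\cos x_e|(B^\top y)_e^2$, with equality under the hypotheses of 2). Both claims follow from (1) and Proposition III.1. ∎

## IV. Networks of degree at most four

By (2), every 4-regular graph with equal gains has an edge with $\rho_e<1/2$. If the weight of that edge is changed from $1$ to $-1$, the Laplacian remains positive definite on $\mathbf 1^\perp$. The resistances of $G$ alone therefore do not exclude antipodal edges. We must also use the fact that the phases turn through an angle $\pi$ along every other path between the ends of such an edge, which weakens those paths.

### A. The longest stable edge

Define
$$\Phi(a,b)=\tfrac12\big(|\cos a|+|\cos b|\big)+|\cos a-\cos b|.$$

**Lemma IV.1.** *If $\kappa=\cos(a-b)>0$, then $\Phi(a,b)\le1/\kappa$. If also $\cos a\cos b\le0$, then $\Phi(a,b)\le1/\kappa-1/6$.*

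*Proof.* Suppose $\cos a\cos b>0$. By symmetry assume $|\cos a|\ge|\cos b|$. Then
$$\Phi=\tfrac12|3\cos a-\cos b|\le\tfrac12|3e^{\mathrm ia}-e^{\mathrm ib}|=\sqrt{(5-3\kappa)/2}.$$
This is at most $1/\kappa$, because for $0<\kappa\le1$,
$$2-\kappa^2(5-3\kappa)=(1-\kappa)(2+2\kappa-3\kappa^2)\ge0 .$$

If $\cos a\cos b\le0$, then $\Phi=\frac32|\cos a-\cos b|\le\frac32\sqrt{2-2\kappa}$. Since $\kappa^2(1-\kappa)\le4/27$, we obtain $\kappa\Phi\le\sqrt{2/3}<5/6$. Hence $\Phi\le1/\kappa-1/(6\kappa)\le1/\kappa-1/6$. ∎

**Proposition IV.1.** *Let $G$ have maximum degree at most four, and let $e$ be an edge of largest gain. If $L(\theta)\succeq0$, then*
$$|x_e|\le\pi-\frac1{3\sqrt N}.$$
*With equal gains, this holds for every edge at every Lyapunov stable equilibrium of (4).*

*Proof.* Write $e=uv$ and scale the gains so that $K_e=1$. Suppose that $|x_e|=\pi-\delta$ with $0\le\delta<1/(3\sqrt N)$. In particular $\delta<1/4$. After a rotation and possibly a reflection, $\theta_u=\delta/2$ and $\theta_v=\pi-\delta/2$. Put $c_i=\cos\theta_i$.

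Let $f$ be the unit current from $u$ to $v$ in $G_+$. Write $i\to j$ when a positive current $f_{ij}$ flows from $i$ to $j$. All gains are at most one, so Lemma III.2 gives
$$\sec\delta\ \ge\ R_+\ \ge\ \sum_{i\to j}f_{ij}^2\sec(\theta_i-\theta_j). \tag{5}$$

Let $O_i$ and $I_i$ be the sums of the *squares* of the currents leaving and entering $i$, and set
$$T_i=\tfrac12|c_i|(O_i+I_i)+c_i(O_i-I_i).$$
Consider a vertex $i\ne u,v$ through which a total current $F>0$ passes. It has at least one incoming and one outgoing edge, and hence at most three of each. Both $O_i$ and $I_i$ therefore lie in $[F^2/3,F^2]$. This gives $|O_i-I_i|\le\frac12(O_i+I_i)$, so $T_i\ge0$. At a vertex that carries no current, $T_i=0$.

The edge $e$ is not in $G_+$, so the unit current leaves $u$ through at most three edges. Thus $I_u=0$ and $O_u\ge1/3$, which gives $T_u\ge\frac12\cos(\delta/2)$. Likewise $T_v\ge\frac12\cos(\delta/2)$. Summing over the vertices and regrouping by edges,
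$$\cos(\delta/2)\le\sum_iT_i=\sum_{i\to j}f_{ij}^2\Big(\frac{|c_i|+|c_j|}2+c_i-c_j\Big)\le\sum_{i\to j}f_{ij}^2\,\Phi(\theta_i,\theta_j). \tag{6}$$

The set $\{i:c_i>0\}$ contains $u$ but not $v$. A total current of at least one leaves it, through at most $|E|\le2N$ edges. The squares of these currents sum to at least $1/(2N)$. Apply the second bound of Lemma IV.1 to these edges and the first bound to the others. Then (5) and (6) give
$$\sec\delta-\cos(\delta/2)\ge\frac1{12N}.$$
However, for $\delta<1/4$ the left side is at most
$$\frac{\delta^2}{2-\delta^2}+\frac{\delta^2}8\le\frac34\delta^2<\frac1{12N},$$
a contradiction. ∎

### B. Absence of slips

**Proposition IV.2.** *Let $G$ have maximum degree at most four and equal gains.*

1. *On each component of $\mathcal S$, all winding numbers are constant and the slip group is trivial.*
2. *The component $\mathcal S_0$ is contractible. It consists exactly of the points of $\mathcal S$ whose winding numbers all vanish.*
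3. *The in-phase state is the only locked state of identical oscillators in $\mathcal S_0$.*

*Proof.* By Proposition IV.1, no edge is antipodal in $\mathcal S$, so $x:\mathcal S\to(-\pi,\pi)^E$ is continuous. The winding numbers are then locally constant. Along a closed path of class $k$, the net change $2\pi B^\top k$ of the edge differences equals that of $x$, which is zero. Hence $k$ is constant. This proves 1).

If all winding numbers of a point of $\mathcal S$ vanish, it has a unique representative $\theta\perp\mathbf 1$ with $B^\top\theta=x$, and this representative depends continuously on the point. For $0\le s\le1$ we have $\cos(sx_e)\ge\cos x_e$, so $s\theta\in\mathcal S$. Together with 1), this contraction proves 2).

For the same representative, $\theta^\top P(\theta)=\sum_ex_e\sin x_e$ is positive unless $x=0$. This proves 3). ∎

## V. Networks of degree five and higher

### A. Slipping one edge at a time

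Fix $\gamma\in(0,\pi/2)$. For $w\in\mathbb Z^E$, define the convex set
$$\mathcal Z_w=\{\theta\in\mathbb R^N:\|B^\top\theta-2\pi w\|_\infty\le\gamma\}.$$
These sets are lifts of the parts of the winding cells of [8] in which all edges have length at most $\gamma$. Call an edge *$\gamma$-shunted* if
$$\rho_e<\frac{\cos\gamma}{1+\cos\gamma}.$$

**Lemma V.1.**

1. *If $2\pi|w(C)|\le\gamma|C|$ for every cycle $C$, then $\mathcal Z_w$ is nonempty.*
2. *If $w$ and $w'$ differ only on one $\gamma$-shunted edge, then every segment from $\mathcal Z_w$ to $\mathcal Z_{w'}$ lies in $\mathcal S$.*

*Proof.* Part 1) is the classical criterion for difference constraints. Replace each edge $e$ by a forward arc of cost $\gamma+2\pi w_e$ and a backward arc of cost $\gamma-2\pi w_e$. No directed cycle has negative cost. The least costs of paths from a fixed vertex then define a point of $\mathcal Z_w$.

For 2), let $e$ be the exceptional edge. Along the segment, all other edges have length at most $\gamma$. Therefore
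$$Q_\theta(y)\ge\cos\gamma\,D(y)-(1+\cos\gamma)K_e(B^\top y)_e^2\ge\big(\cos\gamma-(1+\cos\gamma)\rho_e\big)D(y),$$
which is positive for nonconstant $y$. ∎

**Proposition V.1.** *Suppose that $G$ has girth at least $g\ge5$ and that every edge is $(2\pi/g)$-shunted. Then the slip group of $\mathcal S_0$ is full. In particular, it is full for every connected edge-transitive regular graph with degree at least five, girth at least eight and equal gains.*

*Proof.* Take $\gamma=2\pi/g$ and fix a vertex $u$, of degree $d$. Form the sequence $0=w^0,w^1,\dots,w^d=B^\top\mathbf 1_u$ by inserting the nonzero entries of $B^\top\mathbf 1_u$ one at a time.

If a cycle $C$ avoids $u$, then $w^j(C)=0$. Otherwise $C$ contains two edges at $u$, which contribute $1$ and $-1$ to $w^d(C)$. In both cases $|w^j(C)|\le1$, so every $\mathcal Z_{w^j}$ is nonempty.

Choose a point in each of these sets, starting with $0$ and ending with $2\pi\mathbf 1_u$. By Lemma V.1, the polygonal path through them lies in $\mathcal S$. In $\mathbb T$ it is a closed path of class $\mathbf 1_u$, and these classes generate $\pi_1(\mathbb T)$.

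In the edge-transitive case, (2) gives $\rho_e=(N-1)/|E|<2/5$ for every edge. For $g=8$ the required bound is $\rho_e<\sqrt2-1$, which therefore holds. ∎

**Example V.1.** Equip $\mathbb F_4^4$ with a nondegenerate alternating form. Let $H$ be the incidence graph between its 85 one-dimensional subspaces and its 85 totally isotropic two-dimensional subspaces. This is the incidence graph of the generalized quadrangle $W(4)$. It is connected and 5-regular, with girth eight [16, Ch. 5], and it is edge-transitive by Witt's extension theorem. With equal gains, any one of these 170 oscillators can be made to overtake all the others once per period without leaving $\mathcal S$.

### B. Reaching twisted states

**Proposition V.2.** *For every $k\ge1$ there is a 5-regular network with equal gains whose principal component contains at least $k$ distinct locked states of identical oscillators, each with a nonzero winding number.*

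*Proof.* Let $H$ be the graph of Example V.1, with incidence matrix $B_H$, and fix an edge $e_0$. The Laplacian of $H$ is invertible on $\mathbf 1^\perp$. By the implicit function theorem, there are $\phi_0\in(0,\pi)$ and vectors $\vartheta(\phi)$, for $|\phi|\le\phi_0$, such that
$$\xi(\phi)=B_H^\top\vartheta(\phi)+\phi\mathbf 1_{e_0}\quad\text{satisfies}\quad B_H\sin\xi(\phi)=0,\quad\|\xi(\phi)\|_\infty\le\pi/4 .$$
Choose an integer $m$ with $2\pi k/m\le\phi_0$.

Let $p:G\to H$ be the finite connected cover associated with the kernel of $\pi_1(H)\to H_1(H;\mathbb Z/m)$, with edges oriented as in $H$. This kernel is a characteristic subgroup. Hence all automorphisms of $H$ lift, and the deck group is transitive on each fibre. Thus $G$ is 5-regular and edge-transitive, and by (2) its edges are $(\pi/4)$-shunted. Take $\gamma=\pi/4$.

Counting signed crossings of the lifts of $e_0$, along paths from a base vertex, defines a function $\ell$ from the vertices of $G$ to $\mathbb Z/m$. It increases by one along each lift of $e_0$ and is unchanged along the other edges. For $q=1,\dots,k$, put $\phi=2\pi q/m$ and
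$$\theta^q_i=\vartheta_{p(i)}(\phi)+2\pi\,\{q\ell(i)/m\},$$
where braces denote the fractional part. Then
$$B^\top\theta^q=\xi(\phi)\circ p-2\pi\mathbf 1_A$$
for some set $A$ of lifts of $e_0$. Consequently $P(\theta^q)=0$ and $\theta^q\in\mathcal Z_{-\mathbf 1_A}$.

The sum of $\xi(\phi)$ around a cycle of $H$ that traverses $e_0$ positively is $\phi$. The vectors $x(\theta^q)=\xi(\phi)\circ p$ are therefore distinct and nonzero. Each $\theta^q$ has a nonzero winding number, since otherwise the identity $\theta^\top P(\theta)=\sum_ex_e\sin x_e$ of Section IV-B would force $x=0$.

It remains to join $\theta^q$ to $0$. A cycle $C$ of $G$ projects to a closed walk in $H$ that never backtracks. Since $H$ has girth eight, successive traversals of $e_0$ in this walk are at least eight steps apart, cyclically. Hence $|\mathbf 1_{A'}(C)|\le|C|/8$ for every $A'\subset A$, and every $\mathcal Z_{-\mathbf 1_{A'}}$ is nonempty. Adding the edges of $A$ one at a time and applying Lemma V.1 gives a path in $\mathcal S$ from $0$ to $\theta^q$. ∎

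**Remark V.1.** Along this path the frequencies $P(\theta)$ begin and end at zero. By Lemma III.1, a slow closed cycle of frequencies, or of power injections, leaves a permanent circulating flow. The graph is unchanged and stability is never lost.

### C. Random regular networks

Let $G(N,d)$ be a uniformly random simple $d$-regular graph, where $d\ge3$ is fixed and $dN$ is even. We use two known properties, each of which holds with probability tending to one as $N\to\infty$.

* **(a)** $D(y)\ge\lambda\|y\|^2$ for all $y\perp\mathbf 1$, where $\lambda=\lambda(d)>0$ [17]. In particular, the graph is connected.
* **(b)** For any fixed $r$, the subgraph induced by each ball of radius $r+16$ contains at most one cycle [18, Sec. 2].

**Proposition V.3.** *Fix $d\ge3$ and take equal gains on $G(N,d)$. With probability tending to one, the slip group of $\mathcal S_0$ is trivial if $d\le4$ and full if $d\ge5$.*

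*Proof.* The first case is Proposition IV.2. Let $d\ge5$. We show that (a) and (b) imply the claim when $r\ge16$ is large enough in terms of $\lambda$. Put $\eta=(3^r\lambda)^{-1/2}$ and $\gamma=\pi/8$. All constants in $O(\eta)$ are absolute. We normalize test vectors by $y\perp\mathbf 1$ and $D(y)=1$.

*Step 1: an estimate on trees.* For $k,b\ge3$, a *$(k,b)$-tree* is a rooted subtree $T$ of depth $r$ in which the root has $k$ children and every other vertex of depth less than $r$ has $b$ children. Level $j\ge1$ has $n_j=kb^{j-1}$ vertices.

Let $\bar y_j$ be the average of $y$ on level $j$, and let $D_j$ be the energy of the edges between levels $j-1$ and $j$. Then $|\bar y_{j-1}-\bar y_j|\le\sqrt{D_j/n_j}$. By (a), $|\bar y_r|\le\|y\|/\sqrt{n_r}\le\eta$. With $D_T=\sum_jD_j$, the Cauchy–Schwarz inequality gives
$$|y_{\rm root}|\le\sqrt{\frac{b}{k(b-1)}\,D_T}+\eta. \tag{7}$$

*Step 2: every edge is $\gamma$-shunted.* Let $e=ij$. If the ball of radius $r+1$ about $i$ contains a cycle, delete one edge of that cycle other than $e$. What remains of the ball is a tree. Each vertex has lost at most one edge, and one of $i,j$ has lost none.

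The two ends of $e$ are therefore the roots of disjoint trees of types $(4,3)$ and $(3,3)$. The coefficients in (7) are $3/8$ and $1/2$. Hence $z=|y_i-y_j|$ satisfies
$$z\le\sqrt{\tfrac78(1-z^2)}+2\eta .$$
Thus $\rho_e\le7/15+O(\eta)$. Since $\cos(\pi/8)>7/8$, every edge is $\gamma$-shunted for large $r$.

If a vertex $u$ lies on no cycle with fewer than 16 edges, the proof of Proposition V.1 now gives a closed path in $\mathcal S_0$ of class $\mathbf 1_u$.

*Step 3: vertices on short cycles.* Suppose $u$ lies on a cycle $C$ with $n<16$ vertices, numbered $0=u,1,\dots,n-1$. By (b), the ball of radius $r+16$ about $u$ consists of $C$ with trees attached.

Given $\psi\in[0,2\pi]^n$, assign the phase $\psi_a(1-j/r)$ to each vertex at depth $j\le r$ in the tree attached at $a$. Assign the phase zero to all remaining vertices. Every edge outside $C$ then has length at most $2\pi/r$.

Move $\psi$ along the two segments from $0$ to $\psi^*$ and from $\psi^*$ to $2\pi\mathbf 1_u$, where
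$$\psi^*_a=2\pi(n-1-a)/n .$$
At each point of this path, $n-1$ edges of $C$ have a common length $\beta\in[0,2\pi/n]$, and the remaining edge has cosine $\cos((n-1)\beta)$.

Put $\sigma=\sum_{a\in C}y_a^2$. The edges of $C$ contribute at least $-\frac{33}{16}\sigma$ to $Q_\theta(y)$. Indeed, if $n\ge4$, at most one of their cosines is negative, which gives the bound $-2\sigma$. If $n=3$ and $c=\cos\beta\ge-\frac12$, the form on the triangle has eigenvalues $0$, $3c$ and $4c^2+c-2$, all at least $-\frac{33}{16}$.

Let $D'$ be the part of $D(y)$ that comes from edges outside $C$. The vertices of $C$ are the roots of disjoint $(3,4)$-trees, so (7) gives $\sigma\le\frac49D'+O(\eta)$. Also $1=D(y)\le D'+4\sigma$, and hence $D'\ge\frac9{25}-O(\eta)$. For large $r$ it follows that
$$Q_\theta(y)\ge\cos(2\pi/r)D'-\tfrac{33}{16}\sigma\ge\Big(\cos(2\pi/r)-\tfrac{11}{12}\Big)D'-O(\eta)>0 .$$

The path therefore lies in $\mathcal S_0$. It ends in $\mathcal Z_w$, where $w$ agrees with $B^\top\mathbf 1_u$ on the two edges of $C$ at $u$ and vanishes elsewhere. Insert the other nonzero entries of $B^\top\mathbf 1_u$ one at a time. Each resulting vector sums to zero on $C$ and on the cycles that avoid $u$. On the remaining cycles, which have at least 16 edges, its sum has absolute value at most one. Lemma V.1 thus extends the path to $2\pi\mathbf 1_u$. Every generator $\mathbf 1_u$ lies in the slip group. ∎

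## VI. Examples

**Example VI.1 (sharpness of Proposition IV.1).** Take two complete ternary trees of depth $r\ge2$ and join their roots by an edge $e$. Join corresponding leaves by disjoint paths of three edges. The graph has maximum degree four and $N=5\cdot3^r-1$ vertices. Take equal gains.

For $0\le\delta<\pi/2$, give the two trees the phases $0$ and $\pi-\delta$, and interpolate linearly along the paths. Each path has resistance at most six, so
$$R_+\le2\sum_{j=1}^r3^{-j}+6\cdot3^{-r}=1+5\cdot3^{-r}.$$
For $\delta^2=10\cdot3^{-r}$ this gives $R_+\le1+\delta^2/2<\sec\delta$. By Lemma III.2, the state is semistable.

Every other size $N\ge44$ is obtained by taking the largest possible $r$ and attaching a path of constant phase at a vertex of degree two. Then $\delta^2<150/N$. Let $\mathcal L_N$ be the supremum of the edge lengths in semistable states of networks with $N$ oscillators, equal gains and maximum degree at most four. We have shown that
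$$\frac1{3\sqrt N}\le\pi-\mathcal L_N\le\frac{13}{\sqrt N}\qquad(N\ge44).$$

If the gain of $e$ is lowered below $(1+5\cdot3^{-r})^{-1}$, the state with $\delta=0$ is semistable. Thus the restriction to an edge of largest gain in Proposition IV.1 cannot be relaxed by any fixed factor.

**Example VI.2 (square and cubic lattices).** With equal gains, Proposition IV.2 applies to every finite connected subgraph of the square lattice. Its conclusion on winding numbers fails on every box of the cubic lattice that contains $\{-1,0,1,2\}\times\{-3,\dots,3\}^2$.

Let $u=(1,0,0)$ and $v=(0,0,0)$. Give $u$ the phase $\pi/2$, and its five neighbours other than $v$ the phase $\pi/4$. Give the opposite phases to the mirror images of these six vertices in the plane midway between $u$ and $v$. All other phases are zero. The edge $uv$ is antipodal and is the only edge with a negative cosine. The graph $G_+$ is connected, and its edges have resistance $1$ or $\sqrt2$.

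We bound the resistance from $u$ to the middle plane, counting half of each edge that crosses it. We use the following routes and their rotations about the axis $uv$.

* From $(1,1,0)$, go to $(1,2,0)$ or $(1,1,\pm1)$, and then to the plane. The last two half-edges are each shared by two routes. The three routes therefore have resistances $\sqrt2+\frac12$, $\sqrt2+1$ and $\sqrt2+1$, and together conductance greater than $1.35$.
* From $(2,0,0)$, go through $(2,1,0)$, $(2,2,0)$, $(2,3,0)$ and $(1,3,0)$ to the plane. This route has resistance $\sqrt2+\frac72$.

The conductance from $u$ to the plane is thus at least
$$\frac4{\sqrt2+1/1.35}+\frac1{\sqrt2+(\sqrt2+7/2)/4}>2.2 .$$
Reflecting the flow gives $R_+<1$, so $\theta\in\mathcal S$. Since $\|B^\top\theta\|_\infty=\pi$, we have $s\theta\in\mathcal S$ for $0\le s\le1$, and by openness also for $s$ slightly above one. For such $s$, the four unit squares containing $uv$ have nonzero winding numbers, although $s\theta\in\mathcal S_0$.

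## VII. Conclusions

We characterized the semistable equilibria of the Kuramoto model and studied how their components lie in the torus of configurations. With equal gains and degrees at most four, no stable state has an antipodal edge, so every phase slip passes through an unstable configuration. At degree five this restriction fails on explicit graphs and on almost all large regular graphs, where slow changes of the natural frequencies produce any pattern of full turns. On suitable 5-regular graphs such changes also create twisted states. We have not determined the slip group of the cubic lattice or the longest stable edge at degree three.

## References

[1] V. Krishnan, A. D. Mahindrakar, and S. S. Hiremath, "Synchronization and semistability analysis of the Kuramoto model of coupled nonlinear oscillators," arXiv:1310.0598, 2013.

[2] C. J. Tavora and O. J. M. Smith, "Equilibrium analysis of power systems," *IEEE Trans. Power Apparatus and Systems*, vol. PAS-91, 1972.

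[3] A. Arapostathis, S. Sastry, and P. Varaiya, "Analysis of power-flow equation," *Int. J. Electrical Power and Energy Systems*, vol. 3, 1981.

[4] J. C. Bronski, L. DeVille, and M. J. Park, "Fully synchronous solutions and the synchronization phase transition for the finite-$N$ Kuramoto model," *Chaos*, vol. 22, 2012.

[5] J. C. Bronski, L. DeVille, and T. Ferguson, "Graph homology and stability of coupled oscillator networks," *SIAM J. Applied Mathematics*, vol. 76, 2016.

[6] R. Delabays, T. Coletta, and P. Jacquod, "Multistability of phase-locking and topological winding numbers in locally coupled Kuramoto models on single-loop networks," *J. Mathematical Physics*, vol. 57, 2016.

[7] R. Delabays, T. Coletta, and P. Jacquod, "Multistability of phase-locking in equal-frequency Kuramoto models on planar graphs," *J. Mathematical Physics*, vol. 58, 2017.

[8] S. Jafarpour, E. Y. Huang, K. D. Smith, and F. Bullo, "Flow and elastic networks on the $n$-torus: Geometry, analysis, and computation," *SIAM Review*, vol. 64, 2022.

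[9] D. Zelazo and M. Bürger, "On the definiteness of the weighted Laplacian and its connection to effective resistance," in *Proc. 53rd IEEE Conference on Decision and Control*, 2014.

[10] Y. Song, D. J. Hill, and T. Liu, "On extension of effective resistance with application to graph Laplacian definiteness and power network stability," arXiv:1906.07632, 2019.

[11] T. Coletta, R. Delabays, I. Adagideli, and P. Jacquod, "Topologically protected loop flows in high voltage AC power grids," *New J. Physics*, vol. 18, 2016.

[12] D. J. Thouless, "Quantization of particle transport," *Physical Review B*, vol. 27, 1983.

[13] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[14] R. M. Foster, "The average impedance of an electrical network," in *Reissner Anniversary Volume: Contributions to Applied Mechanics*, 1949.

[15] S. P. Bhat and D. S. Bernstein, "Nontangency-based Lyapunov tests for convergence and stability in systems having a continuum of equilibria," *SIAM J. Control and Optimization*, vol. 42, 2003.

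[16] C. Godsil and G. Royle, *Algebraic Graph Theory*. Springer, 2001.

[17] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Memoirs of the American Mathematical Society*, vol. 195, no. 910, 2008.

[18] N. C. Wormald, "Models of random regular graphs," in *Surveys in Combinatorics, 1999*. Cambridge University Press, 1999.
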